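\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mg}{\mathfrak g}
\newcommand{\ms}{\mathfrak s}
\newcommand{\mk}{\mathfrak k}
\newcommand{\ma}{\mathfrak a}
\newcommand{\ml}{\mathfrak l}
\newcommand{\mn}{\mathfrak n}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{explo}[teo]{Example}

\begin{document}

\title{Flag type and Lyapunov spectrum of isotropic control systems on simple Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

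\noindent\textbf{Abstract:} We study the system $\dot g=(H+Y(t))g$ on a connected noncompact simple Lie group with finite center, where the drift $H$ and the control $Y(t)$ lie in the symmetric part of a Cartan decomposition. We compute its flag type, and so decide its controllability, in two cases. In the first the restricted root system is simply laced and the control range is any convex body invariant under the maximal compact subgroup. In the second the group is arbitrary and the control range is a ball centered at the origin. In both cases we also compute the Lyapunov spectrum, provided the root system is reduced. The main tool is a Lidskii inequality for time-ordered exponentials, valid under a sharp gap condition. For ${\rm SO}(1,n)$, with a ball of controls and any drift, we show that the invariant control set is the whole sphere or an explicit dome.

\medskip
\noindent\textbf{MSC 2020.} 93B05, 22E46, 15A42, 34D08.

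\section{Introduction}

The trajectories of an invariant control system on a noncompact simple Lie group $G$ sweep out a semigroup $S$, and the system is controllable when $S=G$. Under the Lie algebra rank condition, $S$ has one invariant control set in each flag manifold of $G$. These sets are governed by a set $\Theta(S)$ of simple roots, the flag type of San Martin and Tonelli \cite{ST}. Controllability means that $\Theta(S)$ contains every simple root.

It is hard to find $\Theta(S)$ from the vector fields. The conditions of Jurdjevic and Kupka \cite{JK} and their successors (see e.g. \cite{dSSM}) are only sufficient, and they need unbounded controls. The criterion of Castelani, Cossich, Santana and Viscovini \cite{CCSV} for ${\rm Sl}(n,\R)$ is exact, but it requires deciding whether certain invariant cones exist. With bounded controls, explicit answers are known for ${\rm Sl}(2,\R)$ (see Ayala and San Martin \cite{ASM}). Rodrigues, San Martin and Santana \cite{RSS} treated systems on ${\rm SO}(1,4)$ whose fields lie in the symmetric part $\ms$ of a Cartan decomposition $\mg=\mk\oplus\ms$. They found that the attractors of the constant controls determine the invariant control set in $S^3$, which is a dome when the control range is round.

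Here we ask how far constant controls determine such a system on an arbitrary simple group. Consider
\begin{equation}\label{sys}
\dot g=(H+Y(t))g,\qquad Y(t)\in U,
\end{equation}
where $H$ lies in the closed Weyl chamber $\ma^+$ and $U\subset\ms$ is a convex body invariant under the maximal compact subgroup $K$. For a ball of radius $r$ we prove that
$$\Theta(S)=\{\alpha\ :\ c_\alpha\,\alpha(H)<r|\alpha|\},\qquad
c_\alpha=\begin{cases}1&\text{if $2\alpha$ is not a root,}\\ 2\sqrt2/3&\text{if $2\alpha$ is a root.}\end{cases}$$
So for reduced root systems $\Theta(S)$ consists of the walls crossed by $H+(U\cap\ma)$. For simply laced root systems the same description holds for every $U$ (Theorem \ref{type}). In these two situations the set of all Lyapunov vectors of (\ref{sys}) is
$$\ma^+\cap\big(\conv(W_{\Theta(S)}H)+(U\cap\ma)\big),$$
where $W_{\Theta(S)}$ is generated by the reflections in the crossed walls (Theorem \ref{spec}). This set is the continuous-time form of the joint spectrum of Breuillard and Sert \cite{BS}. The convex hull reflects the mixing of exponents in the absence of domination, a phenomenon studied by Bochi and Bonatti \cite{BB}.

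Both results rest on a convexity theorem (Theorem \ref{general}). For matrices it reads as follows. Let $H$ and $Y(t)$ be Hermitian, with decreasingly ordered eigenvalues $h_i$ and $y_i(t)$, and let $\sigma(T)$ be the vector of singular values of the solution with $g(0)=1$. Then
\begin{equation}\label{lidskii}
y_1(t)-y_n(t)\le\min_i(h_i-h_{i+1})\ \text{ for all }t\quad\Longrightarrow\quad
\log\sigma(T)-Th\prec\int_0^Ty(t)\,dt,
\end{equation}
where $\prec$ denotes majorization. For constant $Y$ this is the theorem of Lidskii \cite{Li} and Berezin and Gelfand \cite{BG}, which needs no gap condition. For varying $Y$ the gap condition is sharp. Upper bounds for the sums of the largest $\log\sigma_i$ are classical, and the new content is the bound for every other set of indices. We show that a quadratic form increases along the extremals of the maximum principle, which forces the optimal costate to be constant.

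For ${\rm Sl}(n,\R)$ the threshold itself, without (\ref{lidskii}), can also be reached by the classical argument with invariant quadratic cones. For general groups the closest work we know is that of Davalo \cite{Da}. He gives sufficient curvature bounds for an immersion in $G/K$ to stay regular with respect to a whole Weyl orbit of simple roots.

Section 2 fixes the notation. Section 3 contains the convexity theorem, and Section 4 derives the flag type and the spectrum. In Section 5 we return to domes. For a ball of controls we give sharp invariant domes for split and complex groups. We also find the invariant control set in the sphere for an arbitrary drift, a case left open in \cite{RSS}.

\section{Background}

Throughout, $G$ is a connected noncompact simple Lie group with finite center, $\theta$ is a Cartan involution, and $B$ is a positive multiple of the Killing form. Put $X^*=-\theta X$ and $\ip XY=B(X,Y^*)$, with norm $|\cdot|$. Then $\ad X^*$ is the adjoint of $\ad X$. We refer to \cite{He} for the structure theory.

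Fix a maximal abelian subspace $\ma\subset\ms$, with restricted roots $\Pi$, simple roots $\Sigma$, Weyl group $W$ and closed chamber $\ma^+$. We regard roots as vectors of $\ma$, so that $[X,X^*]=|X|^2\beta$ for $X\in\mg_\beta$. We call $\Pi$ simply laced if all roots have the same length. For $Y\in\ms$ let $Y^+$ be the point of $\Ad(K)Y$ in $\ma^+$, and let $\|Y\|=\max_{\beta\in\Pi}\beta(Y^+)$ be the operator norm of $\ad Y$. The Cartan projection $\mu:G\to\ma^+$ is defined by $g\in K\exp(\mu(g))K$.

For $\Theta\subset\Sigma$ define $H_\Theta\in\ma$ by $\alpha(H_\Theta)=0$ for $\alpha\in\Theta$ and $\alpha(H_\Theta)=1$ for $\alpha\in\Sigma\setminus\Theta$. Let $\ml$, $K_\Theta$ and $W_\Theta$ be its centralizers in $\mg$, $K$ and $W$. The height of a root $\beta$ is $\beta(H_\Theta)$. Let $\mn_j$ be the sum of the root spaces of height $j$, and $\mn=\sum_{j>0}\mn_j$. The flag manifolds are $\F_\Theta=G/P_\Theta=K/K_\Theta$, and $\F=\F_\emptyset=G/P$ has origin $b_0$. For $\alpha\in\Sigma$ let $G(\alpha)$ be the connected rank one subgroup whose Lie algebra $\mg(\alpha)$ is generated by $\mg_{\pm\alpha}$, and put $\ms(\alpha)=\ms\cap\mg(\alpha)$. The sphere $F_\alpha=G(\alpha)b_0$ is a fiber of $\F\to\F_{\{\alpha\}}$.

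We use two standard facts.
\begin{itemize}
\item[(K)] (Kostant \cite{Ko}) For $H\in\ma$, the orthogonal projection of $\Ad(K_\Theta)H$ to $\ma$ is $\conv(W_\Theta H)$. In particular $\ip XY\le\ip{X^+}{Y^+}$ and $|X^+-Y^+|\le|X-Y|$ on $\ms$.
\item[(T)] (Tits \cite{Ti}) For $\alpha\in\Sigma$ there is an irreducible representation $\pi_\alpha$ whose highest restricted weight $\chi_\alpha$ has multiplicity one and is a positive multiple of the fundamental weight of $\alpha$. Choose an inner product making $K$ orthogonal and $\ms$ symmetric. The largest singular value of $\pi_\alpha(g)$ is then $\exp\chi_\alpha(\mu(g))$, and it is simple if $\alpha(\mu(g))>0$.
\end{itemize}

Let $S\subset G$ be a semigroup with nonempty interior. Its invariant control set $C\subset\F$ is the smallest nonempty closed $S$-invariant set. It has nonempty interior and projects onto the invariant control set $C_\Theta\subset\F_\Theta$. The flag type $\Theta(S)\subset\Sigma$ has the following properties (see \cite[Section 4]{ST}, or \cite[Theorem 1.1 and Proposition 2.2]{DSU}).
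\begin{itemize}
\item[(S1)] $C$ is the full preimage of $C_{\Theta(S)}$, and $g^nC_{\Theta(S)}$ shrinks to a point for some $g\in\inte S$.
\item[(S2)] $S=G$ if and only if $\Theta(S)=\Sigma$.
\item[(S3)] If $\alpha\in\Theta(S)$, then $\alpha(\mu(h^n))/n\to0$ for some $h\in\inte S$.
\end{itemize}
The references give (S3) in the following form. Let $N$ be the unipotent radical of $P$. After conjugating $S$, the $a\in\ma$ for which $\exp(ta)N$ meets $\inte S$ for some $t>0$ form a convex cone, which meets every open chamber in the $W_{\Theta(S)}$-orbit of the positive one. This cone therefore meets $\ma^+\cap\ker\alpha$.

\begin{lema}\label{fiber}
A simple root $\alpha$ lies in $\Theta(S)$ if and only if $C$ contains a translate of $F_\alpha$.
\end{lema}
\begin{proof}
If $\alpha\in\Theta(S)$, then $C$ is a union of such translates by (S1). If $\alpha\notin\Theta(S)$, then $F_\alpha$ projects injectively to $\F_{\Theta(S)}$. Since $P$ preserves $F_\alpha$ and $G=KP$, all translates are $K$-translates. Their projections cannot shrink to a point, so none of the translates lies in $C$.
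\end{proof}

We write $\mathcal W(C)$ for the set of $X\in\mg$ with $\exp(tX)C\subset C$ for all $t\ge0$. By the Trotter formula it is a closed convex cone. If $X\in\mathcal W(C)$ generates a relatively compact group, then $-X\in\mathcal W(C)$.

\begin{defin}
A control range $U\subset\ms$ is \emph{isotropic} if it is a compact convex $\Ad(K)$-invariant neighborhood of $0$. Controls are measurable. The semigroup $S$ of (\ref{sys}) consists of the points reached from $1$ in positive time. The \emph{Lyapunov spectrum} $\Lambda$ is the set of limits of $\mu(g_n)/T_n$, where $g_n$ is reached from $1$ in time $T_n\to\infty$.
\end{defin}

Since $\ms$ generates $\mg$, the rank condition holds, and so $1$ lies in the closure of $\inte S$. Every drift in $\ms$ is $K$-conjugate to one in $\ma^+$, so taking $H\in\ma^+$ loses nothing.

\section{General Theorem}

In this section the drift may depend on time.

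\begin{teo}\label{general}
Let $\Theta\subset\Sigma$, let $H:[0,T]\to\ma^+$ and $Y:[0,T]\to\ms$ be bounded and measurable, and let $\dot g=(H(t)+Y(t))g$ with $g(0)=1$.
\begin{itemize}
\item[(a)] If $\|Y(t)\|\le\alpha(H(t))$ for all $t$ and all $\alpha\in\Sigma\setminus\Theta$, then
$$\mu(g(T))\in\conv\Big(W_\Theta\int_0^TH\Big)+\conv\Big(W\int_0^TY^+\Big).$$
\item[(b)] If $2\alpha\notin\Pi$ and $|\alpha||Y(t)|\le\alpha(H(t))$ for all $t$ and all $\alpha\in\Sigma\setminus\Theta$, then
$$\mu(g(T))\in\conv\Big(W_\Theta\int_0^TH\Big)+\Big\{a\in\ma:|a|\le\int_0^T|Y|\Big\}.$$
\end{itemize}
\end{teo}

When $\Sigma\setminus\Theta$ contains short roots, (b) does not follow from (a), and we need an algebraic inequality. Define $H_*\in\ma$ by $\alpha(H_*)=0$ on $\Theta$ and $\alpha(H_*)=|\alpha|$ on $\Sigma\setminus\Theta$.

\begin{lema}\label{short}
Suppose that $2\alpha\notin\Pi$ for all $\alpha\in\Sigma\setminus\Theta$. Let $e\in\mn$ and $s=s_0+f+f^*$ be unit vectors, where $s_0\in\ml\cap\ms$ and $f\in\mn$. Then
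\begin{equation}\label{ineq}
|\ip{[s,e]}e|\le\ip{[H_*,e]}e+2\ip{[H_*,f]}f.
\end{equation}
\end{lema}
\begin{proof}
Scale $B$ so that the shortest root in $\Sigma\setminus\Theta$ has length $1$. Let $\ell$ be the greatest length of a root, so that $\ell^2\in\{1,2,3\}$. The left side of (\ref{ineq}) is at most $\ell$ and the right side is at least $1$. So we may assume $\ell>1$.

We use three properties of roots. Distinct roots satisfy $\ip\beta\gamma\le\ell^2/2$. A root of height $j>0$ has $\beta(H_*)\ge j$. A root of height one has $|\beta|\le\beta(H_*)$. For the last, apply $W_\Theta$ to arrange $\ip\beta\gamma\le0$ for all $\gamma\in\Theta$. Write $\beta=\alpha+\nu$, with $\alpha\in\Sigma\setminus\Theta$ and $\nu$ a nonnegative combination of $\Theta$. Then $|\beta|^2-|\alpha|^2=\ip{\beta+\alpha}\nu\le0$.

Let $u\in\mn_i$ and $w\in\mn_j$ be unit vectors with $0<i<j$. Then
$$|[u^*,w]|^2+|[u,w]|^2=|[u+u^*,w]|^2\le2\ell^2,$$
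$$|[u^*,w]|^2-|[u,w]|^2=\ip{[[u,u^*],w]}w\le\ell^2/2 .$$
For the second bound, conjugate $[u,u^*]$ into $\ma$ by $K_\Theta$. It then equals $\sum|u_\beta|^2\beta$, where the $u_\beta$ are the root components of $u$. Adding the two bounds gives
\begin{equation}\label{bracket}
|[u^*,w]|^2\le\tfrac54\ell^2.
\end{equation}

After conjugating by $K_\Theta$ we may assume $s_0\in\ma$. Let $e_j,f_j$ be the components in $\mn_j$, and put
$$p_j=|e_j|^2,\quad t_d=\sum_{j>d}p_j,\quad\sigma_d=\sqrt2\,|f_d|,\quad q=\ip{[H_*,e_1]}{e_1},\quad m=\sum_\beta|e_\beta|^2\beta .$$
Note that $q\ge1-t_1$. Let $b_d$ be the maximum of $|\ip{[u,e]}e|$ over unit vectors $u\in\mn_d$. By (\ref{bracket}),
\begin{equation}\label{bd}
b_d^2\le\tfrac54\ell^2\Big(\sum_i\sqrt{p_ip_{i+d}}\Big)^2\le\tfrac54\ell^2t_d .
\end{equation}
We have $\ip{[s,e]}e=\ip{s_0}m+2\ip{[f,e]}e$ and $|s_0|\le1-\frac12\sum\sigma_d^2$. It therefore suffices to find $L\ge\max(1,|m|)$ with
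\begin{equation}\label{goal}
\sum_d\Big(\sqrt2\,b_d\sigma_d-(d+\tfrac12)\sigma_d^2\Big)\le\ip{[H_*,e]}e-L .
\end{equation}
The $d$-th term on the left is at most $b_d^2/(2d+1)$.

\emph{Case $\ell^2=2$.} Write $t=t_1$. Separating the roots of height one gives $|m|^2\le q^2+2t(1-t)+2t^2$, so we take $L=\sqrt{q^2+2t}$. As $L-q$ decreases with $q$ and $q\ge1-t$, we have $L\le q+t+t^2/2$. Also $\ip{[H_*,e]}e\ge q+t+\sum_dt_d$. By (\ref{bd}), each term of (\ref{goal}) with $d\ge2$ is at most $t_d$. It remains to prove
$$\sqrt{5t}\,\sigma_1-\tfrac32\sigma_1^2\le t-\tfrac12t^2 .$$
The left side is at most $5t/6$, which is enough if $t\le1/3$. Suppose $t>1/3$. We may assume $t+\sigma_1^2<\sqrt2-1$, since otherwise the right side of (\ref{ineq}) is at least $\ell$. Then $t<1/2$ and $\sigma_1^2<1/12<t/4$. So the left side is at most $(\sqrt5/2-3/8)t<3t/4<t-t^2/2$.

\emph{Case $\ell^2=3$.} Here $\Pi$ has type $G_2$ and the short simple root is not in $\Theta$. There is one root of height two, and it is short. Take $L=q+p_2+\sqrt3\,t_2$.

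If $\Theta=\emptyset$, a root of height $j\ge2$ has $\beta(H_*)\ge j-1+\sqrt3$. So the right side of (\ref{goal}) is at least $\sqrt3\,p_2+\sum_{j\ge3}(j-1)p_j$. The left side is at most $\sum_jp_j\sum_{d<j}\frac{15}{4(2d+1)}$. The inner sum is $5/4$ for $j=2$ and $2$ for $j=3$, and its later increments are less than $1$. This proves (\ref{goal}).

If $\Theta$ consists of the long simple root, the heights are $1,2,3$, and the right side of (\ref{goal}) is at least $p_2+p_3$. For a unit vector $u\in\mn_2$, the elements $\sqrt2u$ and $\sqrt2u^*$ belong to a standard $\mathfrak{sl}_2$-triple. Its irreducible modules in $\mg$ have dimension at most four, so $\ad u$ has operator norm at most $\sqrt2$. Hence
$$b_1^2\le2p_2(\sqrt{p_1}+\sqrt{p_3})^2\le3p_2(p_1+2p_3).$$
By (\ref{bd}), $b_2^2\le\frac{15}4p_1p_3$. So the left side of (\ref{goal}) is at most $p_1p_2+2p_2p_3+\frac34p_1p_3\le p_2+p_3$.
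\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Averaging over the intervals of a fine partition preserves the hypotheses. By continuity we may thus assume that $H$ and $Y$ are piecewise constant. We may also assume that $H-\delta H_\Theta$ satisfies the hypotheses for some $\delta>0$.

Put $V(t)=\conv(\Ad(K_\Theta)H(t))$. Let $U(t)$ be $\conv(\Ad(K)Y(t))$ in case (a), and the ball of radius $|Y(t)|$ in $\ms$ in case (b). In both cases $0\in U(t)$. Let $\mathcal P$ be the convex set in the conclusion. It is $W_\Theta$-invariant, and by (K) its support function is
\begin{equation}\label{support}
h_{\mathcal P}(\phi)=\int_0^T\max_{X\in V(t)+U(t)}\ip\phi X\,dt,\qquad\phi\in\ma .
\end{equation}
Since $\alpha(wH)\ge\alpha(H)$ for $w\in W_\Theta$ and $\alpha\in\Sigma\setminus\Theta$, the set $\mathcal P$ lies in the open set
$$\Omega=\{a\in\ma:\alpha(a)>0\text{ for all }\alpha\in\Sigma\setminus\Theta\}.$$

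Let $\bar H(t)\in V(t)$ be the $W_\Theta$-average of $H(t)$. It lies in $\ma^+$ and is central in $\ml$. For $\tau\in[0,1]$ put $V_\tau=(1-\tau)\bar H+\tau V\subset V$. Let $\mathcal R_\tau$ be the set reached from $1$ at time $T$ by $\dot g=X(t)g$ with $X(t)\in V_\tau(t)+\tau U(t)$. It is compact by Filippov's theorem, and it depends continuously on $\tau$. Moreover $\mu(\mathcal R_0)=\{\int\bar H\}\subset\mathcal P$. We shall prove
\begin{equation}\label{claim}
\mu(\mathcal R_\tau)\subset\Omega\quad\Longrightarrow\quad\mu(\mathcal R_\tau)\subset\mathcal P .
\end{equation}
The set of $\tau$ with $\mu(\mathcal R_\tau)\subset\mathcal P$ is then open and closed. So it contains $1$, which gives the theorem.

Assume $\mu(\mathcal R_\tau)\subset\Omega$. Fix $\phi\in\ma\setminus\{0\}$ with $\alpha(\phi)\ge0$ for all $\alpha\in\Theta$, and put $F=\ip\phi{\mu(\cdot)}$. Since $\ip{w\phi}{\mu(\cdot)}\le F$ for $w\in W_\Theta$, it suffices to prove $F\le h_{\mathcal P}(\phi)$ on $\mathcal R_\tau$. From now on $X(t)$ is a control maximizing $F$ at the endpoint, $g(t)$ is its trajectory, and
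$$g(T)=k_1\exp(a)k_2,\qquad k_1,k_2\in K,\quad a\in\ma^+\cap\Omega .$$

\emph{Step 1: the costate.} Evaluate $\pi_\alpha(\exp(Z)g(T)k_2^{-1})$ on a highest weight vector. By (T), for $Z\in\mg$ near $0$,
$$\chi_\alpha\big(\mu(\exp(Z)g(T))\big)\ge\chi_\alpha(a)+B(\Ad(k_1)\chi_\alpha,Z)+O(|Z|^2).$$
For $\alpha\notin\Theta$ the left side is smooth near $Z=0$, so equality holds. Now $\phi$ is a combination of the $\chi_\alpha$ whose coefficients are nonnegative for $\alpha\in\Theta$. Hence
$$F(\exp(Z)g(T))\ge F(g(T))+B(\Ad(k_1)\phi,Z)+O(|Z|^2).$$
Define $\xi(t)=\Ad(g(t)g(T)^{-1}k_1)\phi$. For any admissible $X'$, the variation $X+\lambda(X'-X)$ with $\lambda\downarrow0$ gives $\int_0^TB(\xi,X'-X)\le0$.

Write $\xi=s+z$ with $s\in\ms$ and $z\in\mk$. It follows that, for almost every $t$, $X(t)$ maximizes $\ip{s(t)}\cdot$ on $V_\tau(t)+\tau U(t)$. Furthermore
$$\dot s=[X,z],\qquad\dot z=[X,s],\qquad|s|^2-|z|^2=B(\xi,\xi)=|\phi|^2>0 .$$
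Both $\xi(T)=\Ad(k_1)\phi$ and $\xi(0)=\Ad(k_2^{-1})\phi$ lie in $\ms$. So $z(0)=z(T)=0$.

\emph{Step 2: the costate is constant.} For almost every $t$ write $X=A+E$, where $A$ maximizes $\ip s\cdot$ on $V_\tau$ and $E$ maximizes it on $\tau U$. The $K$-invariance of $U$ gives $[E,s]=0$. The $K_\Theta$-invariance of $V_\tau$ gives $[A,s]\perp\mk\cap\ml$. Thus $\dot z=[A,s]$ is orthogonal to $\mk\cap\ml$, and so is $z$. We may write
$$z=e-e^*,\qquad s=s_0+f+f^*,\qquad e,f\in\mn,\quad s_0\in\ml\cap\ms .$$
As $A\in\ml$, we have $\dot e=[A,f]$. Also $\ip e{\dot f}=\ip e{[X,e-e^*]}=\ip e{[X,e]}$, because $B([X,e^*],e^*)=0$. This yields the monotonicity formula
\begin{equation}\label{mono}
\frac d{dt}\ip ef=\ip{[A,f]}f+\ip{[A,e]}e+\ip{[E,e]}e .
\end{equation}

The right side is at least $\delta(|e|^2+|f|^2)$. In case (a) this holds because $\ad A\ge\|Y\|+\delta$ on $\mn$ and $\|E\|\le\|Y\|$. In case (b) we have $E=rs/|s|$ with $r=\tau|Y|$, and $\ad A\ge r\ad H_*+\delta$ on $\mn$. Since $2|e|^2=|z|^2\le|s|^2$, Lemma \ref{short} gives
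$$|\ip{[E,e]}e|\le r\ip{[H_*,e]}e+r\ip{[H_*,f]}f ,$$
and the bound follows.

Since $e(0)=e(T)=0$, integration of (\ref{mono}) gives $e=f=0$. Hence $z=0$, and $\xi=s$ is a constant element of $\ml\cap\ms$ commuting with almost every $X(t)$.

\emph{Step 3: the optimal value.} The trajectory stays in the centralizer $G_s$ of $s$. By the Langlands decomposition of $G_s$, the map $k\exp(p)\mapsto\ip sp$, written in the Cartan decomposition, is a homomorphism $G_s\to\R$. Its differential is $\ip s\cdot$. We have $g(T)=k_1k_2\exp(\Ad(k_2^{-1})a)$ and $s=\Ad(k_2^{-1})\phi$. Therefore
\begin{equation}\label{value}
F(g(T))=\ip\phi a=\int_0^T\ip s{X(t)}\,dt .
\end{equation}

\emph{Step 4: $s$ is $K_\Theta$-conjugate to $\phi$.} For $\lambda\in[0,1]$ let $g_\lambda\in\mathcal R_\tau\cap G_s$ be the endpoint for the control $(1-\lambda)\bar H+\lambda X$. Write $g_\lambda\in K\exp(p_\lambda)$. Then $p_\lambda\in\ms$ is continuous in $\lambda$ and commutes with $s$. So there is $k\in K$ with
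$$\Ad(k)p_\lambda=\mu(g_\lambda),\qquad\Ad(k)s\in W\phi .$$
The stabilizer of $\mu(g_\lambda)\in\ma^+\cap\Omega$ in $K$ lies in $K_\Theta$. Hence the $K_\Theta$-orbit of $\Ad(k)s$ depends only on $\lambda$. It takes finitely many values, each on a closed set of $\lambda$, and so it is constant. For $\lambda=1$ we can take $k=k_2$, which gives the orbit of $\phi$. For $\lambda=0$ we have $p_0=\mu(g_0)$, so $k\in K_\Theta$, which gives the orbit of $s$.

The sets $V(t)+U(t)$ are $K_\Theta$-invariant. By Step 4, (\ref{value}) and (\ref{support}), we get $F(g(T))\le h_{\mathcal P}(\phi)$. This proves (\ref{claim}).
\end{proof}

\begin{explo}
For $G={\rm Sl}(n,\mathbb C)$ we have $\|Y\|=y_1-y_n$, and $\conv(Wy)$ is the set of vectors majorized by $y$. After removing the traces, part (a) with $\Theta=\emptyset$ is (\ref{lidskii}). Under the same gap condition it follows that
$$\nu(\log\sigma(T)-Th)\le\int_0^T\nu(y(t))\,dt$$
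for every permutation-invariant norm $\nu$. The maximum norm and the Euclidean norm give time-dependent forms of the Weyl and Hoffman--Wielandt inequalities.
\end{explo}

\section{Flag type and Lyapunov spectrum}

We return to (\ref{sys}), with constant $H\in\ma^+$.

\begin{defin}
We consider two settings, and in each we define the \emph{active} simple roots.
\begin{itemize}
\item[(I)] $\Pi$ is simply laced and $U$ is isotropic. Then $\alpha$ is active if $\alpha(H)<\max_{Y\in U}\|Y\|$.
\item[(II)] $G$ is arbitrary and $U=\{Y\in\ms:|Y|\le r\}$ with $r>0$. Then $\alpha$ is active if $c_\alpha\alpha(H)<r|\alpha|$, where $c_\alpha=1$ if $2\alpha\notin\Pi$ and $c_\alpha=2\sqrt2/3$ if $2\alpha\in\Pi$.
\end{itemize}
\end{defin}

Let $\rho_\alpha>0$ be the maximum of $\alpha$, or equally of $-\alpha$, on $U\cap\ma$. In setting (I) the group $W$ is transitive on $\Pi$, so $\rho_\alpha=\max_U\|Y\|$. In both settings, then, $\alpha$ is active exactly when $c_\alpha\alpha(H)<\rho_\alpha$.

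\begin{teo}\label{type}
In settings (I) and (II), the flag type $\Theta(S)$ is the set of active roots. In particular (\ref{sys}) is controllable on $G$ if and only if every simple root is active.
\end{teo}

The proof occupies the next two subsections. First note that $b_0\in C$. Indeed $H+U$ contains a regular element of $\ma^+$, whose flow attracts an open dense subset of $\F$ to $b_0$.

\subsection{Active roots}

\begin{lema}\label{active}
If $\alpha$ is active, then for every $x\in G(\alpha)$ there is $a\in\ker\alpha$ with $x\exp(a)\in S$.
\end{lema}
\begin{proof}
Suppose first that $\alpha(H)<\rho_\alpha$. Then some $a_0\in\ker\alpha$ is an interior point of $H+U$. Thus $a_0+Z\in H+U$ for all $Z$ near $0$ in $\ms(\alpha)$. The lemma follows, because $a_0$ centralizes $\mg(\alpha)$ and $\ms(\alpha)$ generates it.

In the remaining case $2\alpha\in\Pi$ and we are in setting (II). Write $H=a_0+H_\alpha$ with $a_0\in\ker\alpha$ and $H_\alpha\in\R\alpha$. Then $\frac{2\sqrt2}3|H_\alpha|<r\le|H_\alpha|$. It suffices to prove that the system $H_\alpha+(U\cap\ms(\alpha))$ is controllable on $G(\alpha)$. Let $C'\subset F_\alpha$ be its invariant control set. The cone $\mathcal W(C')\subset\mg(\alpha)$ contains an open circular cone in $\ms(\alpha)$ with axis $\alpha$ and half-angle greater than $\arccos(1/3)$.

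The algebra $\mg(\alpha)$ contains a $\theta$-stable copy of $\mathfrak{su}(1,2)$ containing $\alpha$ (see \cite[Chapter IX, \S3]{He}). We identify it with the standard one so that $\alpha$ is a positive multiple of $E_{12}+E_{21}$. For small $\delta>0$ put
$$X=\begin{pmatrix}0&q_1&q_2\\q_1&0&0\\q_2&0&0\end{pmatrix},\qquad
Z=\begin{pmatrix}-i&0&0\\0&-i&0\\0&0&2i\end{pmatrix},$$
where $q_1=\sqrt{(1-\delta^2)/3}$ and $q_2=\sqrt{(8-2\delta^2)/3}$. The angle between $X$ and $\alpha$ tends to $\arccos(1/3)$ as $\delta\to0$, so $X$ lies in the open cone.

The group $\exp(\R Z)\subset K$ fixes $\alpha$ and so normalizes the system. By uniqueness it preserves $C'$, and hence $\pm Z\in\mathcal W(C')$. The matrix $X+Z$ has eigenvalues $0,\pm i\delta$, so it generates a compact group. It follows that $-X-Z$, and then $-X$, lies in $\mathcal W(C')$. Therefore $\ms(\alpha)\subset\mathcal W(C')$ and $C'=F_\alpha$. Lemma \ref{fiber} and (S2), applied to $G(\alpha)$, finish the proof.
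\end{proof}

As $\exp(a)$ fixes $b_0\in C$, the lemma gives $F_\alpha\subset C$. By Lemma \ref{fiber}, every active root lies in $\Theta(S)$.

\subsection{Inactive roots}

Let $\alpha$ be inactive, so that $\alpha(H)>0$, and put $\Theta=\Sigma\setminus\{\alpha\}$. Let $S'$ be the union, over $0<\tau<1$, of the semigroups with control range $\tau U$. It is a dense subsemigroup of $S$, and $\inte S\subset S'$. To see the inclusion, take $h\in\inte S$ and choose $u\in\inte S'$ so near $1$ that $u^{-1}h\in\inte S$. After a small change of $u$ we have $u^{-1}h\in S'$, and so $h\in S'$.

\medskip
\emph{Case $2\alpha\notin\Pi$.} Each $h\in\inte S$ is reached in a time $T>0$ with controls in some $\tau U$, $\tau<1$. We apply Theorem \ref{general} to $h^n$, using (a) in setting (I) and (b) in setting (II). This gives
$$\alpha(\mu(h^n))\ge nT\big(\alpha(H)-\tau\rho_\alpha\big)\ge nT(1-\tau)\rho_\alpha .$$
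By (S3), $\alpha\notin\Theta(S)$.

\medskip
\emph{Case $2\alpha\in\Pi$.} Scale $B$ so that $|\alpha|=1$. In a suitable orthonormal basis the positive roots are $\varepsilon_i$, $2\varepsilon_i$ and $\varepsilon_i\pm\varepsilon_j$ for $i<j\le n$, and $\alpha=\varepsilon_n$. On $\F_\Theta=K/K_\Theta$ define
$$\psi(x)=\min\{\ip{\Ad(k)\alpha}H:kK_\Theta=x\}.$$
We claim that $\{\psi\ge0\}$ is $S$-invariant. By density it suffices to take a constant field $X=H+Y$ with $|Y|<r$, and to show that the right derivative of $\psi$ along $X$ is positive wherever $\psi=0$.

Let $k$ be a minimizer at such a point, and put $H'=\Ad(k^{-1})H$ and $Y'=\Ad(k^{-1})Y$. For a positive root $\beta$ let $H'_\beta$ be the component of $H'$ in $\ms\cap(\mg_\beta+\mg_{-\beta})$. Stationarity along $K_\Theta$ gives $H'_{\varepsilon_i-\varepsilon_n}=0$ for $i<n$. Put
$$H_1=H'_{\varepsilon_n}+\sum_{i<n}H'_{\varepsilon_i+\varepsilon_n},\qquad H_2=H'_{2\varepsilon_n},\qquad a=|H_1|^2,\quad b=|H_2|^2 .$$
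The element $H''=H'-H_1-H_2$ commutes with $\alpha$, and it is orthogonal to $\alpha$ because $\psi=0$. So it is $K$-conjugate to a point of $\ma$ with a zero coordinate, and $\alpha((H'')^+)=0$. By (K), $\alpha(H)\le|H'-H''|=\sqrt{a+b}$.

Let $e$ be the $\mn$-component of $H'+Y'$. The curve $k\exp(t(e^*-e))K_\Theta$ has the same initial velocity as the flow of $X$. The derivative of $\ip{\Ad(k\exp(t(e^*-e)))\alpha}H$ at $t=0$ is
$$\ip{[e^*-e,\alpha]}{H'}=\ip{H'+Y'}{H_1+2H_2}\ge a+2b-|Y|\sqrt{a+4b}.$$
This is positive, since $|Y|<\frac{2\sqrt2}3\sqrt{a+b}$ and
$$9(a+2b)^2-8(a+b)(a+4b)=(a-2b)^2\ge0 .$$
By Danskin's theorem, the right derivative of $\psi$ is the least of these derivatives over the compact set of minimizers. This proves the claim.

At the origin $\psi=\alpha(H)>0$ by (K). So $\{\psi\ge0\}$ is nonempty, and it contains $C_\Theta$. Suppose $\alpha\in\Theta(S)$. Then $F_\alpha\subset C$ by (S1), since $b_0\in C$. In particular $w_\alpha b_0\in C$, where $w_\alpha$ is the reflection in $\alpha$. At the projection of this point $\psi\le-\alpha(H)<0$, a contradiction. This completes the proof of Theorem \ref{type}. \qed

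\subsection{The spectrum and other consequences}

\begin{teo}\label{spec}
In setting (I) or (II) let $\Theta$ be the set of active roots. Assume that $2\alpha\notin\Pi$ for every inactive $\alpha$, which is automatic if $\Pi$ is reduced. Then
$$\Lambda=\ma^+\cap\big(\conv(W_\Theta H)+(U\cap\ma)\big).$$
Moreover $\mu(g)\in T\Lambda$ for every $T>0$ and every $g$ reached from $1$ in time $T$.
\end{teo}
\begin{proof}
By Theorem \ref{general}, $\mu(g)/T$ lies in the compact set on the right. Conversely, take a point $v=\sum_{w\in W_\Theta}\lambda_wwH+Y$ of that set, with $\lambda_w\ge0$, $\sum\lambda_w=1$ and $Y\in U\cap\ma$. By Lemma \ref{active}, each $w\in W_\Theta$ is represented by an element $n_w\in S$ normalizing $\ma$. The products $n_wn_{w^{-1}}$ centralize $\ma$, so
$$\prod_{w\in W_\Theta}n_w\exp\big(T\lambda_w(H+w^{-1}Y)\big)n_{w^{-1}}=\exp(Tv)g_0$$
with $g_0$ independent of $T$. This element is reached in time $T$ plus a constant. Hence $v\in\Lambda$.
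\end{proof}

\begin{explo}
The gap condition in (\ref{lidskii}) cannot be weakened for any $H$ with distinct eigenvalues. Suppose we allow $\|Y\|\le\rho$, where $\rho>\alpha(H)$ for some $\alpha\in\Sigma$. Then $\alpha$ is active. The element
$$\exp(TH)n_{w_\alpha}\exp(TH)=\exp\big(T(H+w_\alpha H)\big)n_{w_\alpha}$$
is reached with a control that vanishes outside an interval of fixed length. Yet the distance from its Cartan projection to $2TH$ grows linearly in $T$.
\end{explo}

\begin{explo}
Let $|H|=1$ and $0<\vartheta<\pi/2$. The circular cone in $\ms$ with axis $H$ and half-angle $\vartheta$ is generated by the ball of radius $\sin\vartheta$ around $H$. Define $H_\bullet\in\ma^+$ by $\alpha(H_\bullet)=|\alpha|/c_\alpha$ for all $\alpha\in\Sigma$. By Theorem \ref{type}, the cone is controllable exactly when $(\sin\vartheta)H_\bullet-H$ lies in the open chamber. Vectors of $\ma^+$ have nonnegative inner products, so this happens for some axis $H$ if and only if $|H_\bullet|\sin\vartheta>1$.

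For ${\rm SO}_0(1,n)$ it never happens, in agreement with \cite{RSS}. For the other simple groups of rank one the critical half-angle is $\arccos(1/3)$. For ${\rm Sl}(n,\R)$ it is given by $\sin^2\vartheta=6/(n^3-n)$.
\end{explo}

The same threshold applies to systems of Dubins type, whose controls are rotations.

\begin{cor}\label{dubins}
Let $H\in\ma^+\setminus\{0\}$ and $r>0$. The system $\dot g=(H+Z(t))g$, with $Z(t)\in\mk$ and $|Z(t)|\le r$, has flag type $\{\alpha\in\Sigma:c_\alpha\alpha(H)<r|\alpha|\}$.
\end{cor}
\begin{proof}
The rank condition holds because $\mk$ is a maximal subalgebra. If $e$ is a sum of positive root vectors, then $e^*+e\in\ms$ and $e^*-e\in\mk$ have equal norms and equal values at $b_0$. The centralizer of $\ma$ vanishes at $b_0$. By $K$-invariance, the balls of radius $r$ in $\ms$ and in $\mk$ therefore give the same set of velocities at every point of $\F$. By Nagumo's tangency criterion the two systems have the same closed invariant sets, and hence the same $C$. Now apply Lemma \ref{fiber} and Theorem \ref{type}.
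\end{proof}

\section{Invariant control sets}

By Theorem \ref{type} and (S1), $C_\Theta$ can be shrunk to a point when $\Theta$ contains all active roots. For split and complex groups we can also measure its size. Let $\alpha\in\Sigma$ and $\Theta=\Sigma\setminus\{\alpha\}$. Embed $\F_\Theta$ in the projective space of the fundamental representation of $\mg$ attached to $\alpha$, as the orbit of a unit highest weight vector $v_0$.

\begin{prop}
Let $G$ be split or complex, and let $U$ be the ball of radius $r$, where $0<r|\alpha|\le\alpha(H)$. Define $R\in(0,\pi/4]$ by $\sin2R=r|\alpha|/\alpha(H)$. Then the dome
$$\{[v]\in\F_\Theta:|\ip v{v_0}|\ge|v|\cos R\}$$
is invariant, and it is the smallest dome centered at $[v_0]$ that contains $C_\Theta$.
\end{prop}
\begin{proof}
Write a point of angular distance $R$ from $[v_0]$ as $v=v_0+v_1+v_2+\cdots$. Here $v_j$ is an eigenvector of $H_\Theta$, or zero, whose eigenvalue lies $j$ below the top one. Put $m=\sum j|v_j|^2$, so that $m\ge\tan^2R$. The derivative of $\log(|\ip v{v_0}|/|v|)$ along $H$ is at least $\alpha(H)m\cos^2R$.

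As in Corollary \ref{dubins}, a control $Y$ has the same value at $[v]$ as some $Z\in\mk$ with $|Z|\le|Y|$. Let $Z_\beta$ be the root components of $Z$, so that $\sum_{\beta>0}|Z_\beta|^2\le|Y|^2/2$. For a positive root $\beta$ of height $j$ we have $|Z_\beta^*v_0|^2=\frac12j|\alpha|^2|Z_\beta|^2$. By the Cauchy--Schwarz inequality, the contribution of the control is at most
$$|{\rm Re}\ip v{Zv_0}|\le\tfrac12|\alpha||Y|\sqrt m .$$
The total derivative is thus at least $\frac12\sqrt m\,(\alpha(H)\sin2R-|\alpha||Y|)$. It is positive for $|Y|<r$, and invariance follows by density.

Finally take $Y$ in a plane of $\ms(\alpha)$ containing $\alpha$. The $\ms(\alpha)$-component of $H+Y$ can make any angle $2R'<2R$ with $\alpha$. In the two-dimensional $\mathfrak{sl}_2$-module generated by $v_0$, its flow carries $[v_0]$ to a limit at angular distance $R'$. This limit lies in $C_\Theta$, so the radius $R$ cannot be reduced.
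\end{proof}

For ${\rm SO}_0(1,n)$, $n\ge2$, the invariant control set can be found exactly, and the drift need not be symmetric. The induced fields on $S^{n-1}$ are
$$X_{q,M}(x)=q-\ip qx\,x+Mx,\qquad q\in\R^n,\quad M\in\mathfrak{so}(n).$$
They come from the matrices $\left(\begin{smallmatrix}0&q^t\\q&M\end{smallmatrix}\right)$ acting on the rays through $(1,x)$. For $n=4$ and $Mx=zx+xw$ they are the quaternionic fields $X_{(q,z,w)}$ of \cite{RSS}. The proof below uses the classical idea of Lie sphere geometry \cite{Ce}, that M\"obius maps and parallel displacements both act linearly on spheres.

\begin{teo}
Consider the system $X_{q+u,M}$, $|u|\le r$, with $r>0$, and put $r_*=\min_{|p|\le1}|q+Mp|$. If $r>r_*$, the system is controllable. If $r\le r_*$, its invariant control set is the dome $\{x\in S^{n-1}:\ip vx\ge\kappa\}$, where $(\kappa,v)$ is the unique solution with largest $\kappa$ of
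\begin{equation}\label{dome}
\kappa q+Mv=\kappa v,\qquad\ip qv=|v|^2=\kappa^2+r^2 .
\end{equation}
\end{teo}
\begin{proof}
If $r>r_*$, choose $|p|<1$ and $|u|<r$ with $q+u+Mp=0$. The matrix of $X_{q+u,M}$ annihilates the timelike vector $(1,p)$, so it generates a relatively compact group. Hence $-X_{q+u,M}\in\mathcal W(C)$, and so $\ms\subset\mathcal W(C)$. Thus $C=S^{n-1}$, and the system is controllable.

Let $r\le r_*$. Separating the ball of radius $r$ around $q$ from $\{Mp:|p|\le1\}$ gives a unit vector $\nu$ with $\ip q\nu-r\ge|M\nu|$. The hemisphere $\{\ip\nu x\ge0\}$ is then invariant, and so it contains $C$. The drift points strictly into it and is therefore not elliptic. All its orbits, with at most one exception, converge to a zero $x_0$, which must lie in $C$.

The admissible velocities at $x$ form the ball of radius $r$ around $X_{q,M}(x)$ in the tangent space. Hence a small dome $D_0$ around $x_0$ lies in $C$, and each of its points can be held at rest. Write $D_0=\{\ip vx\ge\kappa\}$ and $\eta=\sqrt{|v|^2-\kappa^2}>0$. Let these data evolve by the linear system
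\begin{equation}\label{lie}
\dot\kappa=\ip qv-r\eta,\qquad\dot v=\kappa q+Mv,\qquad\dot\eta=r\kappa ,
\end{equation}
which preserves $|v|^2=\kappa^2+\eta^2$. Call the resulting domes $D_t$.

Let $v_x=v-\ip vx\,x$. While $\eta>0$, a trajectory passing through a point of $\partial D_t$ satisfies
$$\frac d{dt}\big(\ip vx-\kappa\big)=r\eta+\ip u{v_x},\qquad|v_x|=\eta .$$
So no trajectory leaves the moving dome. The flow of the Lipschitz feedback $u=-rv_x/\max(|v_x|,\eta)$ carries $\partial D_0$ onto $\partial D_t$, and hence $D_0$ onto $D_t$. Thus $D_t$ is exactly the set reached from $D_0$ at time $t$.

The domes $D_t$ therefore increase and stay in $C$. Their radii lie between that of $D_0$ and $\pi/2$, so $\eta$ never vanishes. They converge to an invariant dome, which must equal $C$. The corresponding limit ray is fixed by the flow of (\ref{lie}), so it is spanned by an eigenvector. When we normalize $\eta=r$, the eigenvalue is $\kappa$ and we obtain (\ref{dome}).

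Conversely, every solution of (\ref{dome}) is such an eigenvector. It gives an invariant dome of radius $\operatorname{arccot}(\kappa/r)$, which contains $C$. So $C$ corresponds to the largest $\kappa$, and that solution is unique.
\end{proof}

For $n=4$, $q={\bf 1}$, $M=0$ and $r=1/\sqrt2$ we obtain the dome $\{{\rm Re}(x)\ge1/\sqrt2\}$ that appears in \cite{RSS}.

\end{document}
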